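# A one-step proof of the convergence of descent methods under the Kurdyka-Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the abstract convergence theorem of Attouch, Bolte and Svaiter, under its original hypotheses: sufficient decrease, relative error, convergence of one subsequence together with its values, and the Kurdyka-Łojasiewicz property at the limit of that subsequence. The usual proof compares each step with the preceding one. We show instead that, near the limit, the length of a step is at most the decrease of one explicit function of the objective value. This single inequality confines the iterates and bounds their total length. It also gives the known local convergence results, and extends to variable constants $a_k,b_k$ when $a_k$ is bounded away from zero and $b_k/a_k$ is bounded.

**2020 Mathematics Subject Classification:** 49J52, 65K05, 90C26.

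**Keywords:** Nonconvex nonsmooth optimization, Kurdyka-Łojasiewicz inequality, descent methods, sufficient decrease, relative error, finite length.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and let $a,b>0$. Many minimization algorithms produce sequences $(x^k)_{k\in\mathbb N}$ in which every step has two properties:

– it lowers $f$ by at least $a\|x^{k+1}-x^k\|^2$;

– it ends at a point where $f$ has a subgradient of norm at most $b\|x^{k+1}-x^k\|$.

Attouch, Bolte and Svaiter [3, Theorem 2.9] proved that such a sequence has finite length and converges to a critical point, provided that some subsequence converges, together with its values, to a point where $f$ has the Kurdyka-Łojasiewicz (KL) property.

The model for this result is the length estimate for gradient curves of Łojasiewicz [11] and Kurdyka [9]: the distance traveled is controlled by the decrease of $\varphi\circ f$, where $\varphi$ is a desingularizing function and the limit value is taken to be zero. When the subgradient bound holds at the *start* of each step, this estimate passes directly to sequences; see Absil, Mahony and Andrews [1], and [4, 8] for nonsmooth functions. In [3] the bound holds at the *end* of the step, where the concavity of $\varphi$ gives an inequality in the wrong direction.

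The established remedy, found in [2, 3, 6, 8, 10], pairs the subgradient from one step with the decrease in the next. This leads to the recursion

$$2\|x^{k+1}-x^k\|\le\|x^k-x^{k-1}\|+\frac ba\big[\varphi(f(x^k))-\varphi(f(x^{k+1}))\big]. \tag{1}$$

One must also keep the iterates in the region where the KL inequality holds. In [3], this is done by a simultaneous induction on their position and on the partial sums of (1). Bolte, Sabach and Teboulle [6] instead make the KL inequality uniform over the set of cluster points. The most concise treatment we know, by Lewis and Tian [10, Theorems 5.4 and 6.5], combines (1) with this uniformization. That route asks for more than [3] does, namely a relatively compact sequence and the KL property at every cluster point.

The purpose of this note is to prove the full theorem with neither (1) nor uniformization. We replace $\varphi$ by

$$\psi(t)=2\sqrt{t/a}+\frac{4b}{a}\,\varphi(t/4).$$

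If a step divides the value by at least four, the decrease of the first term bounds its length. If it does not, the decrease of the second term bounds its length. The lengths therefore telescope, as they do for gradient curves.

Several ingredients have precedents. A sum of a square root and a multiple of $\varphi$ appears in [3, condition (4)] as a smallness condition on the starting point, and a similar expression bounds the distance to the limit in [8, Theorem 3]. Separating cases according to the ratio of consecutive terms is a device from the rate estimates of [2] and [8, Theorem 4]. For exact proximal steps on semiconvex functions, a one-step estimate using $\varphi$ alone is due to Bolte, Daniilidis, Ley and Mazet [5]. Bounding a displacement by the decrease of a potential is the condition in Caristi's theorem [7]. Our contribution, which we have not found in the literature, is the one-step estimate with $\psi$ for the general inexact steps of [3].

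Section 2 contains the definitions, the complete proof, and a comparison with the earlier arguments. Section 3, which is not needed for the main theorem, applies the same estimate to local convergence and to variable constants.

## 2 The abstract convergence theorem

We write $\|\cdot\|$ for the Euclidean norm and $B(x,\delta)$ for the open ball. Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

### 2.1 Subgradients and critical points

A vector $v$ is a *Fréchet subgradient* of $f$ at $x\in\operatorname{dom}f$ if $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of Fréchet subgradients at points $x^k\to x$ with $f(x^k)\to f(x)$. It is empty outside $\operatorname{dom}f$. The point $x$ is *critical* if $0\in\partial f(x)$.

We use only one property of $\partial f$, which follows from the definition by a diagonal argument (see [12, Chapter 8]). For $x\in\operatorname{dom} f$,

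$$x^k\to x,\quad f(x^k)\to f(x),\quad w^k\in\partial f(x^k),\quad w^k\to0\qquad\Longrightarrow\qquad0\in\partial f(x). \tag{2}$$

### 2.2 The Kurdyka-Łojasiewicz property

We use the same notion as [3, Definition 2.4].

**Definition 2.1** (KL property). Let $\partial f(x^*)\neq\emptyset$. We say that $f$ has the *KL property at* $x^*$ if there are $\delta>0$, $\eta\in(0,+\infty]$ and a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that

$$\varphi'(f(x)-f(x^*))\,\operatorname{dist}(0,\partial f(x))\ge1 \tag{3}$$

whenever $x\in B(x^*,\delta)$ and $0<f(x)-f(x^*)<\eta$.

### 2.3 A one-step estimate and the convergence result

Fix $a,b>0$. The hypotheses of [3] on the sequence $(x^k)_{k\in\mathbb N}$ are as follows.

**H1** (*Sufficient decrease*). $f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k)$ for all $k$.

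**H2** (*Relative error*). For all $k$, some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\le b\|x^{k+1}-x^k\|$.

**H3** (*Continuity*). For some point $\tilde x$ and some subsequence, $x^{k_j}\to\tilde x$ and $f(x^{k_j})\to f(\tilde x)$.

**Lemma 2.2** (One-step estimate). *Let $f$ have the KL property at $x^*$, with data $\delta,\eta,\varphi$, and let $f(x^*)=0$. Put*

$$\psi(t)=2\sqrt{t/a}+\frac{4b}{a}\,\varphi(t/4),\qquad D=\big\{x:\ 0\le f(x)<\eta,\ \ \|x-x^*\|+\psi(f(x))<\delta\big\}.$$

*If $x\in D$, and if the step from $x$ to $y$ satisfies* H1, H2 *and $f(y)\ge0$, then*

$$\|y-x\|\le\psi(f(x))-\psi(f(y))\qquad\text{and}\qquad y\in D. \tag{4}$$

*Proof.* Write $r=f(x)$, $s=f(y)$ and $d=\|y-x\|$, so that $ad^2\le r-s\le r$. Then $d\le\sqrt{r/a}\le\psi(r)$, and hence $y\in B(x^*,\delta)$. Both terms of $\psi$ are increasing, so it suffices to bound $d$ by the decrease of one of them.

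If $s\le r/4$, then

$$d\le\sqrt{r/a}\le2\sqrt{r/a}-2\sqrt{s/a}. \tag{5}$$

If $s>r/4$, then $0<s\le r<\eta$, so (3) at $y$ and H2 give $1\le b\,\varphi'(s)\,d$. Multiplying by $d$, and using H1 and the concavity of $\varphi$, we get

$$d\le b\,\varphi'(s)\,d^2\le\frac ba\,\varphi'(r/4)\,(r-s)\le\frac{4b}a\big[\varphi(r/4)-\varphi(s/4)\big]. \tag{6}$$

Thus $d\le\psi(r)-\psi(s)$. It follows that $\|y-x^*\|+\psi(s)\le\|x-x^*\|+\psi(r)<\delta$, so $y\in D$. □

**Theorem 2.3** (Convergence to a critical point, [3, Theorem 2.9]). *Let $f$ be proper and lower semicontinuous, and let $(x^k)_{k\in\mathbb N}$ satisfy* H1, H2 *and* H3. *Suppose that $f$ has the KL property at the point $\tilde x$ of* H3. *Then*

$$\sum_{k=0}^{\infty}\|x^{k+1}-x^k\|<+\infty,$$

*the sequence converges to $\tilde x$, and $\tilde x$ is a critical point of $f$.*

*Proof.* Subtract a constant so that $f(\tilde x)=0$, and take $x^*=\tilde x$ in Lemma 2.2. By H1 and H3, the values $f(x^k)$ decrease to $0$. Since $\psi(t)\to0$ as $t\to0$, H3 gives an index $K$ with $x^K\in D$. The lemma then applies to each step from $K$ on, and (4) telescopes to

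$$\sum_{k\ge K}\|x^{k+1}-x^k\|\le\psi(f(x^K)). \tag{7}$$

So the sequence converges, necessarily to its cluster point $\tilde x$. By H2 we have $w^k\to0$, and (2) gives $0\in\partial f(\tilde x)$. □

**Remark 2.4.** (a) *Comparison with earlier proofs.* The arguments of [3] and [10] have five parts:

1. set aside stationary sequences, and check that the previous step has nonzero length;
2. combine H1, H2, (3) and concavity to bound $\|x^{k+1}-x^k\|^2/\|x^k-x^{k-1}\|$;
3. linearize this quotient by the arithmetic-geometric mean inequality, obtaining (1);
4. absorb the previous step length, in the partial sums or in an augmented potential;
5. localize, by an induction involving two nested balls [3], or by compactness and uniformization under stronger hypotheses [10].

Here part 2 becomes (6). Part 1 is replaced by (5), which covers $s=0$; we never divide by a step length. Parts 3 and 4 disappear. Part 5 reduces to two uses of the triangle inequality, because the square root needed in (5) also keeps $y$ in the ball.

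(b) *The square root cannot be dropped from* (4). Take $f(x_1,x_2)=|x_2|$, $x^*=0$, $\varphi(t)=t$ and $a=b=1$. For $0<t<1$, the step from $(0,t)$ to $(\sqrt{t-t^2},0)$ satisfies H1, and satisfies H2 with $w=0$. Its length is $\sqrt t$, while $\varphi\circ f$ decreases by $t$. Hence no constant multiple of $\varphi$ can serve as $\psi$.

(c) *Constants.* The length bound in the proof of [3, Lemma 2.6] has $\varphi(t)$ where (7) has $4\varphi(t/4)$, so ours is larger by a factor of at most four. No such constant enters the statement of the theorem.

## 3 Further consequences of the one-step estimate

### 3.1 Local convergence to minimizers

For a local minimizer $x^*$, the following condition from [3] prevents long jumps.

**H4.** For every $R>0$ there are $\rho\in(0,R)$ and $\nu>0$ such that $f(x)<f(y)+a\|y-x\|^2$ whenever $x\in B(x^*,\rho)$, $f(x)<f(x^*)+\nu$ and $y\notin B(x^*,R)$.

**Theorem 3.1** (Local convergence, [3, Theorems 2.10 and 2.12]). *Let $f$ have the KL property at $x^*$, where $x^*$ is either a global minimizer or a local minimizer satisfying* H4. *For every $\varepsilon>0$ there are $u\in(0,\varepsilon)$ and $\mu>0$ with the following property. Any sequence satisfying* H1, H2 *and*

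$$\|x^0-x^*\|<u,\qquad f(x^*)\le f(x^0)<f(x^*)+\mu$$

*stays in $B(x^*,\varepsilon)$, has finite length, and converges to a critical point $\bar x\in B(x^*,\varepsilon)$ with $f(\bar x)=f(x^*)$.*

*Proof.* Normalize $f(x^*)=0$. Choose $R\in(0,\varepsilon)$ with $f\ge0$ on $B(x^*,R)$, and shrink $\delta$ so that $\delta<R$. In the local case, also arrange that $\delta\le\rho$ and $\eta\le\nu$, with $\rho,\nu$ given by H4. A step from $D$ satisfying H1 then ends in $B(x^*,R)$. So in both cases such a step ends at a point where $f\ge0$.

Take $u=\delta/2$, and $\mu\in(0,\eta)$ with $\psi(\mu)<\delta/2$. Then $x^0\in D$. By Lemma 2.2, the sequence stays in $D$ and has finite length. Its limit satisfies $\|\bar x-x^*\|\le\delta<R$, and $w^k\to0$.

We finish as in [3]. The values decrease to some $\ell\ge0$. If $\ell>0$, then (3) gives $1\le\varphi'(\ell)\|w^k\|$ for all $k\ge1$, which is impossible. Lower semicontinuity now yields $0\le f(\bar x)\le\ell=0$, and $\bar x$ is critical by (2). □

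### 3.2 Variable constants

Since Lemma 2.2 concerns a single step, the constants of successive steps need not be related.

**Theorem 3.2** (Variable constants). *Suppose that the step from $x^k$ to $x^{k+1}$ satisfies* H1 *and* H2 *with positive constants $a_k,b_k$, where*

$$\inf_k a_k>0,\qquad\sup_k b_k/a_k<+\infty.$$

*Assume* H3 *and the KL property at $\tilde x$. Then the sequence has finite length and converges to $\tilde x$. If moreover $\sum_k1/b_k=+\infty$, then $\tilde x$ is critical.*

*Proof.* Choose $a,b>0$ with $a_k\ge a$ and $b_k/a_k\le b/a$ for all $k$. In the proof of Lemma 2.2 we still have $ad^2\le r-s$, and the beginning of (6) becomes

$$d\le b_k\,\varphi'(s)\,d^2\le\frac ba\,\varphi'(r/4)\,(r-s).$$

Hence (4) and (7) hold as before, and $x^k\to\tilde x$. By H2, $\sum_k\|w^{k+1}\|/b_k<+\infty$. If $\sum_k1/b_k=+\infty$, a subsequence of $(w^k)$ must therefore tend to $0$, and (2) applies. □

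**Remark 3.3.** Variable constants, and the condition $\sum_k1/b_k=+\infty$, come from Frankel, Garrigos and Peypouquet [8, Theorem 1], who also allow summable additive errors. Their proof goes through (1) and assumes, in our notation, that $b_{k-1}/a_k$ is bounded. Neither this condition nor ours implies the other. When $a_k$ and $b_k$ are both of order $1/\gamma_k$ for a bounded sequence of stepsizes $\gamma_k>0$, ours holds automatically, while theirs requires $\gamma_k/\gamma_{k-1}$ to be bounded.

## 4 Conclusion

After rescaling the desingularizing function and adding a square root, Łojasiewicz's telescoping argument applies to each step separately, even though the subgradient is controlled only at the end of the step. This proves the theorem of Attouch, Bolte and Svaiter under exactly its original hypotheses, so the applications drawn from it in [3] carry over unchanged.

## References

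Statement numbers refer to the version of [3] dated December 15, 2010, and to the arXiv versions of [8] and [10].

[1] Absil, P.-A., Mahony, R., Andrews, B., Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., **16** (2005), 531–547.

[2] Attouch, H., Bolte, J., On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program., **116** (2009), 5–16.

[3] Attouch, H., Bolte, J., Svaiter, B.F., Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program., **137** (2013), 91–129.

[4] Bento, G.C., Mordukhovich, B.S., Mota, T.S., Nesterov, Yu., Convergence of descent optimization algorithms under Polyak-Łojasiewicz-Kurdyka conditions, arXiv:2407.00812.

[5] Bolte, J., Daniilidis, A., Ley, O., Mazet, L., Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc., **362** (2010), 3319–3363.

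[6] Bolte, J., Sabach, S., Teboulle, M., Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program., **146** (2014), 459–494.

[7] Caristi, J., Fixed point theorems for mappings satisfying inwardness conditions, Trans. Amer. Math. Soc., **215** (1976), 241–251.

[8] Frankel, P., Garrigos, G., Peypouquet, J., Splitting methods with variable metric for Kurdyka-Łojasiewicz functions and general convergence rates, J. Optim. Theory Appl., **165** (2015), 874–900; arXiv:1405.1357.

[9] Kurdyka, K., On gradients of functions definable in o-minimal structures, Ann. Inst. Fourier, **48** (1998), 769–783.

[10] Lewis, A.S., Tian, T., The complexity of first-order optimization methods from a metric perspective, arXiv:2305.03208.

[11] Łojasiewicz, S., Une propriété topologique des sous-ensembles analytiques réels, in: *Les Équations aux Dérivées Partielles*, Éditions du CNRS, Paris, 1963, 87–89.

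[12] Rockafellar, R.T., Wets, R., *Variational Analysis*, Grundlehren der Mathematischen Wissenschaften, **317**, Springer, 1998.
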